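# Consistent Learning and Chance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen and Zeugmann showed that a consistent learning strategy loses power when it has to be defined on every input. We ask with what probability a total strategy that tosses coins can still learn consistently.

Above 3/5 the answer is rigid: a total probabilistic strategy can be replaced by three deterministic ones of which two succeed, and above 2/3 by a single one. At 4/7 and below, every increase of the success probability costs learning power. For each real p ≤ 4/7 there is a class that a partial deterministic strategy learns consistently, and for which the best success probability of a total strategy is exactly p. So this hierarchy is continuous even on an interval above 1/2, where the hierarchies for learning in the limit and for finite learning are discrete. The other two models of consistency show no such behavior.

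## 1. Introduction

A strategy that learns a recursive function from its values is *consistent* if each of its hypotheses reproduces the data on which it is based. Wiehagen and Zeugmann (1995) compared three versions of this demand. In CONS the strategy may be undefined on data that come from no target function. In R-CONS it has to answer on all data. In T-CONS it has to answer consistently on all data. They proved

T-CONS ⊂ R-CONS ⊂ CONS.

The second separation is peculiar to consistency. For learning in the limit, totality is free, since a strategy that runs out of time may repeat its last guess. A consistent strategy cannot safely do so, because the new datum may refute that guess. Nor can it always fall back on a table of the data, because it has to converge. It must take a risk, and one may try to spread this risk by tossing coins. This suggests two questions.

(1) If a class is consistently learnable, how likely can a total strategy be to learn it consistently?

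(2) Do the three models of consistency profit from randomization in the same way?

Call p a *threshold* of a learning type if some class is learnable with probability p but with no greater probability. For learning in the limit, the thresholds below 1 are 1/2, 1/3, … (Pitt, 1989; Pitt and Smith, 1988). The same values govern one-sided error inference (Kinber and Zeugmann, 1991). For finite learning, the thresholds above 1/2 are the numbers n/(2n−1) (Freivalds, 1979), and there is none strictly between 24/49 and 1/2 (Daley, Kalyanasundaram and Velauthapillai, 1995). For Popperian finite learning, the thresholds are rational and well-ordered in decreasing order (Ambainis, 2008). Hierarchies without a gap below probability 1 occur in a different setting, namely learning indexed families of languages under monotonicity constraints (Meyer, 1997). Ambainis (2001) surveys the area. We know of no earlier study of the thresholds of consistent function learning.

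Our results for 0 < p < 1 are as follows.

| Type | Thresholds |
|---|---|
| T-CONS | none |
| CONS | exactly 1/2, 1/3, 1/4, … |
| R-CONS, p ≥ 3/5 | exactly 2/3 and 3/5 |
| R-CONS, 4/7 < p < 3/5 | at least 7/12, 11/19, 15/26, … |
| R-CONS, p ≤ 4/7 | every real number |

All the listed thresholds of R-CONS are witnessed by classes in CONS. Thus the gap between R-CONS and CONS contains a chain of continuum many learning types. The classification is complete except in the interval (4/7, 3/5), which has length 1/35.

The main result is the last line of the table. It may be least expected for p > 1/2, where one would hope to decide by majority. However, a total strategy has to commit itself before the votes are counted. We show that a small excess in the required success probability can be made to accumulate over arbitrarily many such commitments.

Section 2 contains the definitions. Section 3 treats T-CONS and CONS, and Section 4 treats R-CONS. Section 5 lists open problems.

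## 2. Preliminaries

We write R for the class of recursive functions and fix a Gödel numbering φ (cf. Rogers, 1967). A *string* is a nonempty finite sequence of natural numbers. The prefix of length n of a string or function α is α[n]. The strings γy, y ∈ ℕ, are the *children* of γ. A program i is *consistent* with α if φ_i(x) is defined and equals α(x) for all x < |α|. By tab(α) we denote a program for α0^∞, computed from α.

A *probabilistic strategy* is an oracle machine S that maps strings to programs. Its oracle ω ∈ {0,1}^ℕ is called a *coin*, and μ is the uniform measure on coins. For a given S we use the following sets.

- L(α) is the set of ω such that S^ω(γ) is defined and consistent with γ for every prefix γ of α. Moreover, L(f) = ⋂_n L(f[n]).
- L_t(α) is the set of ω whose membership in L(α) is confirmed by computations of at most t steps each.
- Conv(f) is the set of ω for which the sequence S^ω(f[1]), S^ω(f[2]), … is defined and eventually constant.

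The set L_t(α) is a computable finite union of cylinders. It increases to L(α) as t grows, and it shrinks when α is extended. We say that S^ω *succeeds* on f if ω ∈ L(f) ∩ Conv(f). Its final hypothesis then computes f.

**Definition 1.** *Let U ⊆ R and 0 < p ≤ 1. Then U ∈ CONS⟨p⟩ iff some probabilistic strategy S succeeds on every f ∈ U with probability at least p. If S can be chosen total, i.e., with S^ω(α) defined for all ω and α, then U ∈ R-CONS⟨p⟩. If S can be chosen with S^ω(α) defined and consistent with α for all ω and α, then U ∈ T-CONS⟨p⟩.*

For strategies that ignore the coin we obtain CONS (Barzdin, 1974), R-CONS (Jantke and Beick, 1981) and T-CONS (Wiehagen and Liepe, 1976).

The type R-CONS⟨p⟩ is unchanged if we only require halting with probability one. Indeed, stop the computation on α once coins of measure 1 − 2^{−|α|} have halted, output tab(α) for the others, and apply the Borel–Cantelli lemma.

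**Definition 2.** *A number p ∈ (0,1) is a threshold of the type LT iff some U ∈ LT⟨p⟩ belongs to no LT⟨q⟩ with q > p.*

A *team* is a list of M deterministic strategies, its *members*. If at least N members succeed on each f ∈ U, then U ∈ CONS⟨N/M⟩. If the members are total, then U ∈ R-CONS⟨N/M⟩. To see this, select a member uniformly by rejection sampling, with one attempt per datum, and output tab(α) until the selection is made. This also works if the team depends effectively on f(0).

## 3. The Types T-CONS and CONS

A strategy that may wait can check consistency before it answers. The next lemma combines this observation with the familiar amalgamation of programs (cf. Case and Smith, 1983).

**Lemma 1.** *For every probabilistic strategy S and rational θ ∈ (0,1) there is a deterministic strategy S_θ such that*

(1) *S_θ(α) is defined and consistent with α whenever μL(α) > θ,*

(2) *S_θ succeeds on f whenever μL(f) > θ and μ(L(f) \ Conv(f)) < θ.*

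*Proof.* The strategy processes the prefixes γ of its input in order. It searches for t with μL_t(γ) > θ, and lets j(γ) be the least program output on γ by a coin in L_t(γ). Let H consist of the programs that have not been cancelled and do not exceed the largest value of j found so far. Let am(H) be the program that, on input x, dovetails the computations φ_i(x), i ∈ H, and returns the first value obtained.

Run am(H) on all x < |γ|. If a value is wrong, cancel the program that supplied it and repeat. When the whole input has been processed, output am(H). Every cancelled program contradicts γ, so j(γ) ∈ H. Hence all these computations halt, and (1) follows.

Assume the hypotheses of (2). Convergent sequences are bounded. So there is a k such that the coins in L(f) that ever output a program greater than k on f have measure less than θ. Since μL(f[n]) tends to μL(f), we get j(f[n]) ≤ k for almost all n. Thus H changes only finitely often. q.e.d.

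**Theorem 1.** *T-CONS⟨p⟩ = T-CONS for every p > 0.*

*Proof.* Here μL(α) = 1 for all α. Apply Lemma 1 with 1 − p < θ < 1. q.e.d.

For CONS we obtain the analogue of Pitt's theorem.

**Theorem 2.** *If 1/(n+1) < p ≤ 1/n, then CONS⟨p⟩ consists of the unions of n classes from CONS. The thresholds of CONS are 1/2, 1/3, ….*

*Proof.* A union of n classes from CONS is learned by a team of n members. Conversely, let S succeed on f with probability at least p. Let i ≤ n be largest with θ = i/(n+1) < μL(f). Then i ≥ 1 and

μ(L(f) \ Conv(f)) ≤ (i+1)/(n+1) − p < θ.

So one of the n strategies S_{i/(n+1)} succeeds on f.

It remains to show that n strategies can do more than n − 1. Let V_0 be the class of functions of finite support. Call the number 2 + ⟨k,j⟩ a *k-tag* naming j. For k ≥ 1, let V_k contain the f ∈ R that have a k-tag among their values and whose first k-tag names a program for f. Clearly each V_k is in CONS. Consider any finite set of strategies such that on each function of V_0 ∪ … ∪ V_{n−1} one of them succeeds.

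*Claim.* If k < n and α contains no i-tag with 1 ≤ i ≤ k, then at least k+1 of the strategies are consistent on all prefixes of α.

For k = 0, consider α0^∞. Let k ≥ 1, and suppose that at most k strategies are consistent on all prefixes of α. By induction there are exactly k, and they are consistent on every string γ = α(2+⟨k,j⟩)τ with τ binary. Each of them therefore changes its mind on γ0 or on γ1. By the Recursion Theorem there is a j such that φ_j starts with α(2+⟨k,j⟩) and continues with bits that force a mind change of each of the k strategies in turn. Then φ_j ∈ V_k, and no strategy succeeds on it. This proves the claim.

Taking α = (0) and k = n − 1 shows that n strategies are needed. q.e.d.

## 4. The Type R-CONS

### 4.1. Describing Total Teams

A total strategy must decide at once whether to keep its hypothesis. The hypothesis itself may take any time to decide how it continues. We describe teams in these terms.

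A *plan* for the members 1, …, M consists of two relations:

- a decidable relation "i *holds* at v", which is false for strings v of length 1;
- a recursively enumerable relation "i is *sent* to v", such that no member is sent to two children of the same string.

Member i is *alive* at α if it is sent to every prefix of α at which it holds.

**Lemma 2.** *From a plan one effectively obtains a team of total strategies such that member i succeeds on f whenever it is alive at all prefixes of f and holds at almost all of them.*

*Proof.* On input α, let τ be the longest prefix of α at which i does not hold. Output the following program, which depends only on i and τ. It writes τ. Then it repeatedly waits until i is sent to a child of the string written so far, and extends the string to that child.

If i is alive at α, this program is consistent with α. If i holds at almost all prefixes of f, then τ stabilizes. q.e.d.

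Now let S be a total probabilistic strategy. For 1 ≤ n ≤ |α| put

Z_n(α) = {ω | S^ω(α[n]) = S^ω(α[n+1]) = … = S^ω(α)}.

By compactness, this is a computable finite union of cylinders. Put Z_n(f) = ⋂_{m≥n} Z_n(f[m]). These sets increase with n, and their union is Conv(f).

For rational θ ≤ 1, let a_θ(α) be the least n with μZ_n(α) ≥ θ. Along f this number is nondecreasing, and it is bounded if μConv(f) > θ.

We shall often use the following fact. *A coin that keeps its hypothesis from γ on two different children v, v′ of γ does not belong to both L(v) and L(v′).*

### 4.2. Probabilities Above 3/5

Fix a rational ε > 0. Call a child v of γ *n-steady* if μ(Z_n(γ) \ Z_n(v)) ≤ ε. This property is decidable, and it implies n′-steadiness for n′ ≤ n. For fixed f and n, almost all prefixes of f are n-steady.

**Lemma 3.** *If γ has k ≥ 2 children v that are n-steady and satisfy μL(v) > 1 − κ + ε, then (k−1)·μZ_n(γ) < kκ.*

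*Proof.* The k sets Z_n(v) ∩ L(v) are disjoint subsets of Z_n(γ), and each has measure greater than μZ_n(γ) − κ. q.e.d.

**Theorem 3.**

(1) *If p > 2/3, then R-CONS⟨p⟩ = R-CONS.*

(2) *If p > 3/5 and U ∈ R-CONS⟨p⟩, then there are three total deterministic strategies such that at least two succeed on each f ∈ U. In particular, U ∈ R-CONS⟨2/3⟩.*

*Proof.* Let S witness U ∈ R-CONS⟨p⟩.

For (1), choose ε with p > 2/3 + ε. The only member holds at the a_{2/3}(γ)-steady children of each γ. By Lemma 3, at most one of these children v has μL(v) > 2/3 + ε. Send the member there if such a child is found. Lemma 2 then applies to every f ∈ U.

For (2), choose ε with p > 3/5 + 2ε. Call α *active* if μL(α) > 3/5 + 2ε. The active strings are recursively enumerable and closed under prefixes. Put m(γ) = a_{4/5}(γ). Let b(γ) be the length of the shortest prefix of γ on which a_{3/5} has the same value as on γ.

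We define a plan by recursion on length. At each γ one member is the *reserve*, and the other two form the *pair*. Run the procedures attached to the proper prefixes of γ for |γ| steps each. If exactly two members are then known to be alive at γ[b(γ)], the third is the reserve. Otherwise the reserve is inherited from the parent of γ. At length 1 it is member 3.

Let u = u(γ) be least such that the reserve is the same at all prefixes of γ of length at least u. Call γ *risky* if some n < m(γ) satisfies

μ(Z_n(γ) ∩ L_{|γ|}(γ[u])) ≥ 3/5.

In this case let n(γ) be the least such n. Otherwise put n(γ) = m(γ). The reserve holds at the m(γ)-steady children of γ, and the pair holds at the n(γ)-steady children.

By Lemma 3, at most one m(γ)-steady child is active. If it is found, send the reserve there. If γ is not risky, send the pair there too.

Let γ be risky, and put Z = Z_{n(γ)}(γ). Call the active n(γ)-steady children *candidates*. By Lemma 3 there are at most two. A candidate v is *dominant* if μ(Z ∩ L(v)) > 2/5. Wait until a candidate has been found and some member of the pair is known to be alive at γ. Send this member to this first candidate. Then send the other member of the pair to the second candidate if one appears, or to the first candidate if it turns out to be dominant. These two events exclude each other by the first claim.

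*Claim 1.* If γ has two candidates v and v′, then neither is dominant, and μL(γ) > 4/5.

By steadiness, μ(Z ∩ L(v) ∩ L(v′)) ≤ 2ε. Hence μ(Z ∩ L(v)) ≤ 2ε + 1 − μL(v′) < 2/5, and likewise for v′. Also μ(L(v) ∩ L(v′)) ≤ 2/5 + 2ε. So the subset L(v) ∪ L(v′) of L(γ) has measure greater than 4/5.

*Claim 2.* At an active string α at least two members are alive. If μL(α) > 4/5, all three are alive.

We use induction on length. At length 1 everybody is alive. Let v be an active child of γ. The reserve does not die in passing from γ to v. Nobody dies unless γ is risky and v is a candidate that is not dominant. So assume this case. Since μZ ≥ 3/5, we have μL(v) ≤ 4/5, and two living members suffice.

The sets L(v) and Z ∩ L(γ[u]) lie in L(γ[u]). Their measures are greater than 3/5 and at least 3/5, respectively, and they overlap in measure at most 2/5. Hence μL(γ[u]) > 4/5. So the reserve is alive at γ[u]. It has been the reserve ever since, and is therefore alive at v.

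If v is the first candidate, it receives a living member of the pair by construction. If v is the second, then all three members are alive at γ by Claim 1, so v again receives a living member.

*Claim 3.* On every f ∈ U two members succeed.

By Claim 2, two members are alive at all prefixes of f. If μConv(f) > 4/5, then m(γ) is bounded along f. All members then hold at almost all prefixes, and we are done.

Let μConv(f) ≤ 4/5. Let n* and b be the final values of a_{3/5}(γ) and b(γ) along f. Both Z_{n*}(f) and the set of successful coins lie in Conv(f). Hence

μ(Z_{n*}(f) ∩ L(f)) ≥ 3/5 + p − 4/5 > 2/5.

At a risky prefix γ of length at least b we have n(γ) ≥ n*. So the next prefix of f is dominant if it is a candidate. Thus nobody dies after f[b].

It follows that the reserve and u stabilize, and that the final pair is alive throughout. Choose n_0 with μ(Z_{n_0}(f) ∩ L(f)) > 3/5. Then n(γ) ≤ n_0 for almost all prefixes γ of f. So the final pair holds at almost all of them. q.e.d.

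### 4.3. Probabilities up to 1/2

Both diagonalizations below use the following conventions. We identify natural numbers effectively with pairs (j,C), where j ∈ ℕ and C ⊆ ℕ is finite. Member i holds at a string of length at least 2 iff the last value (j,C) of the string satisfies i ∈ C. So a plan is specified by saying whom we send where.

The first value π of a string codes the parameters of the construction that acts on the extensions of (π). They include numbers N and M, an oracle machine S, and a rational λ with N/M < λ < 1. If S is not total, the construction may get stuck, but it still defines a plan.

For a set C of members, the *C-walk* from a string is defined as follows. From the current string β, move to the child v ∈ {β(0,C), β(1,C)} for which

Δ(β,v) = ∑_{n ≤ |β|} 2^{−n} μ(Z_n(β) \ Z_n(v))

is larger, taking the first in case of a tie. Let K(β) be the set of coins that keep their hypothesis from β on both of these children.

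**Lemma 4.** *If an infinite C-walk has limit f, then μ(Conv(f) \ K(β)) tends to 0 along the walk.*

*Proof.* For fixed n, the sets Z_n(β) \ Z_n(v) belonging to different steps are disjoint. So the chosen values of Δ have sum at most 1. Hence Δ(β,v) tends to 0 for both children v. It follows that μ(Z_n(f) \ K(β)) tends to 0 for each n. Finally, the sets Z_n(f) increase to Conv(f). q.e.d.

**Theorem 4.** *Let 0 < p ≤ 1/2 or p = 2/3. There is a class U ∈ CONS ∩ R-CONS⟨p⟩ that belongs to no R-CONS⟨q⟩ with q > p. There is also a class in CONS that belongs to no R-CONS⟨q⟩ at all.*

*Proof.* We admit the parameters with N = 2h even and either M ≥ 2N or (N,M) = (2,3). Time is counted in steps of the construction. Let w(α) be the number of members currently alive at α. Put

ℓ_t(α) = (N/λ)·μL_t(α),  ℓ(α) = ℓ_∞(α) = (N/λ)·μL(α).

Thus ℓ(α) ≤ N/λ < M. We need three procedures.

**Fork(α)**, for w(α) ≥ N. Choose a set C of N members alive at α. Run the C-walk from α(j,∅), with a fresh j, and send C along it. Stop as soon as the current string β and time t satisfy μ(K(β) ∩ L_t(α)) ≥ λ. The *prongs* of the fork are v_0 = β(0,C) and v_1 = β(1,C).

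Members of C may later be sent to the prongs. At every later time, w(v_i) equals w(α) − N plus the number of members sent to v_i.

Put E = K(β) ∩ L_t(α). For t ≤ t_i ≤ ∞ we have

L_{t_i}(v_i) ⊆ (L_{t_i}(α) \ E) ∪ (E ∩ L(v_i)).

The sets E ∩ L(v_0) and E ∩ L(v_1) are disjoint, and μE ≥ λ. Therefore

ℓ_{t_0}(v_0) + ℓ_{t_1}(v_1) + N ≤ ℓ_{t_0}(α) + ℓ_{t_1}(α).  (∗)

If the walk never stops, its limit f is recursive and the N members of C succeed on f. In that case S succeeds on f with probability at most λ, since otherwise Lemma 4 would make the walk stop.

**Force(α)**, for w(α) ≥ N a multiple of h. Call Fork(α). If w(α) > N, send h members to each prong and call Force on both prongs.

If this call returns at time t, then ℓ_t(α) ≥ w(α). For w(α) = N this follows from the stopping condition. Otherwise both prongs have weight w(α) − h, and it follows from (∗) by induction.

**Test(v)**, for z = w(v) ≥ N. Call Fork(v), with prongs u and u′. Put r = z mod h. Send N − r members to u and call Force(u). If this returns at time t, then ℓ_t(u) ≥ z − r. The *score* of the test is ℓ_t(v) − z. The other r members remain available for u′.

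For (N,M) = (2,3), the construction is Force((π)). It cannot finish, since ℓ((π)) < M.

For M ≥ 2N, the construction is a race. Call Fork((π)) and test both prongs. A prong with the larger score is the *leader*. As long as fewer than h − 1 members have been sent to the prong that is not the leader, do the following: send one more member to it, test it, and make it the leader if its new score exceeds the leader's last score.

When this loop ends, let v be the leader and v′ the other prong. Then:

- some number a < h of members has been sent to v;
- the last test of v was made at its present weight M − N + a, and has the greatest score of all tests;
- v′ has been tested at h consecutive weights.

Now send all remaining members of the initial fork to v′. Its weight becomes x = M − a > N + h. Choose the test of v′ whose weight z satisfies z + x ≡ 0 (mod h), and let u, u′, r, t belong to this test. Send its r available members to u′. Then w(u′) = x − N + r is a multiple of h greater than h, so it is at least N. Finish by calling Force(u′).

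Suppose that all this terminates. Applying (∗) to the chosen test, with times t and ∞, gives

ℓ_t(v′) + ℓ(v′) ≥ (z − r) + (x − N + r) + N = z + x.

Since the leader's score is greatest,

ℓ(v) − (M − N + a) ≥ ℓ_t(v′) − z ≥ x − ℓ(v′).

Hence ℓ(v) + ℓ(v′) ≥ 2M − N. Applying (∗) to the initial fork gives ℓ((π)) ≥ M, a contradiction.

Each construction starts only finitely many walks. So if S is total, its last walk is infinite.

Let U contain the limits of the infinite walks for all admitted π with N/M ≥ p. By Lemma 2, U ∈ R-CONS⟨p⟩. Given q > p and a total S, there is an admitted π for S with p ≤ N/M < λ < q. Hence U ∉ R-CONS⟨q⟩. Using all admitted π gives a class that lies in no R-CONS⟨q⟩.

Finally, these classes are in CONS. On input α, simulate the construction named by α(0) until some walk reaches α or an extension of α. Output a program that writes out the first such walk. This program is consistent with α. On a function of the class the strategy converges, because all earlier walks are finite. q.e.d.

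For (N,M) = (2,3), this is a version of the argument by which Wiehagen and Zeugmann (1995) separate R-CONS from CONS. The recursive splitting in Force follows the diagonalizations for finite learning of Kummer (1994) and Ambainis (2008). The race is what makes every ratio attainable.

### 4.4. Probabilities Between 1/2 and 3/5

The race needs M ≥ 2N. Above 1/2 we use a different idea, which nests two walks.

A fixed set I of N members holds along an outer walk. This forces a set D of coins to keep its hypotheses. We now withhold some members of I from the current path. Then S has to withhold some coins of D as well, since otherwise we use the withheld members on another branch. In an inner walk, both sides have to replace what they withhold. The more they commit, the more they have to withhold at the next branching. We arrange that our own commitment stays bounded while that of S grows.

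**Theorem 5.** *Let 1/2 < p ≤ 4/7, or p = (4m−1)/(7m−2) with m ≥ 1. There is a class U ∈ CONS ∩ R-CONS⟨p⟩ that belongs to no R-CONS⟨q⟩ with q > p.*

*Proof.* We admit the parameters with 1/2 < N/M ≤ 4/7 or (N,M) = (4m−1, 7m−2). In addition, π codes a rational ε > 0. We shall define a plan for each π. Let U_π contain the f ∈ R with f(0) = π for which at least N members are alive at all prefixes and hold at almost all prefixes. We prove:

(†) *If S is total, it succeeds on some f ∈ U_π with probability less than λ + 2ε.*

This suffices. Let U be the union of the U_π with N/M ≥ p. Then U ∈ R-CONS⟨p⟩ by Lemma 2, and U ∈ CONS by Theorem 2. For q > p we can choose parameters with p ≤ N/M < λ < λ + 2ε ≤ q, so U ∉ R-CONS⟨q⟩.

Put s = M − N and d = 2N − M. Then s + d = N and 0 < d ≤ s. Define

x_1 = N + d,  x_{j+1} = x_j + N − 2s + k_j d,

ξ_1 = 3λ − 1,  ξ_{j+1} = ξ_j + 3λ − 2 + k_j(2λ − 1),

where k_j is the integer for which N + d ≤ x_{j+1} < N + 2d. In stage j we shall commit x_j members and force S to commit measure ξ_j. Note that

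k_j d = (x_{j+1} − N) + (2s − x_j).

So x_j ≤ 2s implies k_j d ≥ x_{j+1} − N, and in particular k_j ≥ 1.

*Claim 1.* There is a J with x_1, …, x_J ≤ 2s and ξ_J > 2(1 − λ).

With N/M in place of λ, the recursion for ξ_j yields x_j/M. Hence, as long as x_1, …, x_{j−1} ≤ 2s,

ξ_j ≥ x_j/M + 3j(λ − N/M).

If N/M ≤ 4/7, then N ≥ 4d. So x_j < N + 2d ≤ 2s for all j, and ξ_j is unbounded. If (N,M) = (4m−1, 7m−2), then d = m, s = 3m − 1, and x_j = 5m − 2 + j for j ≤ m. Thus x_m = 2s and ξ_m > 2s/M > 2(1 − λ). This proves the claim. Fix the least such J.

Let I = {1, …, N} and A = {1, …, M}. The construction uses two operations.

- To *mark* a string v at which at least N members are alive, we start sending all members along the infinite continuation (0,A)(0,A)… of v(0,∅). This makes v a prefix of a function in U_π. The process continues even if the construction stops.
- To *catch up* at β, we send every member to every prefix of β at which it holds. Afterwards everybody is alive at β.

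The construction works in rounds. The first round begins at ρ = (π).

**Beginning a round at ρ.** Catch up at ρ. Put n = a_λ(ρ) and D = Z_n(ρ). Call an extension v of ρ *bad* if μ(D \ Z_n(v)) > ε. To *inspect* v means: if v is bad, abandon this round and begin a new one at v.

Put y = ρ(0,I) and y′ = ρ(1,I), and inspect both. Choose Q ⊆ I with |Q| = d. Send I \ Q to y, put z = y, and go to stage 1.

**Stage j.** Form C by adding to I some x_j − N members outside I that are alive at z. Exactly N members of C are then alive at z.

(A) Run the C-walk from z, sending these N members along it. At each string β reached, at time t, do the following.

- Inspect β.
- If μ(D \ L_t(y)) < ξ_j − λ, send Q to y′, mark y′, and stop the construction.
- If μK(β) ≥ ξ_j, go to (B).

(B) Catch up at β. Redefine y = β(0,C) and y′ = β(1,C). If j = J, send x_j − s members of C to each of y and y′, mark both, and stop.

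(C) Put k = k_j and r = x_{j+1} − N. Inspect the strings z_i = y(i,I) for 0 ≤ i ≤ k. Redefine Q to consist of r members of I and s − kd members of C \ I. Send C \ Q to y, and send N − kd members of I \ Q to z_0. Mark z_0, and wait for a time t with μL_t(z_0) ≥ λ.

(D) If μ(D \ L_t(z_0)) < k(2λ − 1), send Q to y. Distribute the kd members of I not sent to z_0 equally among z_1, …, z_k, mark these strings, and stop. Otherwise send the rest of I \ Q to z_0, put z = z_0, and go to stage j+1.

*Claim 2.* These instructions can be carried out.

Apart from marking and from the moves just before a stop, members are sent only along one growing path. Every inspected string is equal to or extends the end of this path. Marking does not interfere, because the value (0,∅) never occurs on the path after its first position. So catching up is always legal.

In (C), we have s − kd = (x_j − N) + d − r. This lies between 0 and x_j − N, since d ≤ r < 2d and x_j − N ≥ d. Hence Q exists, and |Q| = x_j − s. Moreover r ≤ kd ≤ s < N, so I \ Q contains N − kd members. Exactly kd members outside I are alive at z_0. Thus N members are alive at z_0 when it is marked.

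At the start of stage j+1, exactly N − r members of I and kd ≥ r others are alive at z. So C can be formed as described. In stage 1 the corresponding numbers are N − d and s ≥ d.

It remains to count the living members at the other marked strings. In (A) there are s + d = N in stage 1, and M − x_j + |Q| = N in stage j+1. In (B), the two groups fit into C because x_J ≤ 2s, and each child has M − x_J + (x_J − s) = N living members. In (D), each of z_1, …, z_k has s + d = N. This proves the claim.

Now suppose that (†) fails. Then S is total, and μL(v) ≥ λ + 2ε for every marked v.

*Claim 3.* Let k ≥ 1, and let v_0, …, v_k be distinct children of ρ or of one extension of ρ. If none of them is bad and v_1, …, v_k are marked, then μ(D \ L(v_0)) ≥ k(2λ − 1).

The sets P_i = Z_n(v_i) ∩ L(v_i) are disjoint subsets of D. For i ≥ 1,

μP_i ≥ (λ − ε) − (1 − λ − 2ε) = 2λ − 1 + ε.

Since v_0 is not bad, μ(D \ L(v_0)) ≥ μ(D \ P_0) − ε ≥ k(2λ − 1).

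*Claim 4.* The construction never stops.

Since L_t ⊆ L, a stop in (D) contradicts Claim 3. So does a stop in (A) of stage 1, with k = 1.

After a stop in (B), the sets K(β) ∩ L(y) and K(β) ∩ L(y′) are disjoint, and each has measure at least μK(β) − (1 − λ). Hence μK(β) ≤ 2(1 − λ) < ξ_J, which is false.

Consider a stop in (A) of stage j+1. Let β, y, y′, z_0, k and t be as in (B) and (C) of stage j. The string y′ is now marked. So K(β) ∩ L(y′) has measure at least ξ_j − (1 − λ), and it is disjoint from L(y).

We bound the part of the complement of L(y) that lies outside D. The complement of L_t(z_0) has measure at most 1 − λ. Since we did not stop in (D), at least k(2λ − 1) of this measure lies in D. As L_t(z_0) ⊆ L(y), the coins outside D ∪ L(y) have measure at most (1 − λ) − k(2λ − 1). Consequently,

μ(D \ L(y)) ≥ ξ_j − 2(1 − λ) + k(2λ − 1) = ξ_{j+1} − λ.

This contradicts the condition for stopping.

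*Claim 5.* Every round is abandoned.

The wait in (C) ends because z_0 is marked. A round has at most J stages. By Claim 4, it remains to exclude an infinite walk in (A).

Let f be the limit of such a walk in stage j. Then f ∈ U_π. No string of the walk is bad, so μ(D \ Z_n(f)) ≤ ε. The stopping condition never holds, so μ(D \ L(y)) ≥ ξ_j − λ. The coins in Z_n(f) \ L(y) converge on f without succeeding. Adding the successful coins, we get

μConv(f) ≥ (ξ_j − λ − ε) + (λ + 2ε) > ξ_j.

By Lemma 4 the walk reaches a β with μK(β) ≥ ξ_j and ends there. This proves the claim.

So there are infinitely many rounds. Their starting strings properly extend one another and define a recursive function f. Everybody is alive at all prefixes of f, and I holds at all prefixes of length at least 2. Hence f ∈ U_π and μConv(f) > λ.

Therefore a_λ is eventually constant along f, say with value n. From then on, every round decreases μZ_n by more than ε. This is impossible, and (†) follows. q.e.d.

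Theorems 3, 4 and 5 together give the main result.

**Corollary 6.**

(1) *Outside the interval (4/7, 3/5), the thresholds of R-CONS are exactly 2/3, 3/5 and all real numbers in (0, 4/7]. Infinitely many further thresholds lie inside that interval.*

(2) *If 0 < p ≤ 4/7 and p < q ≤ 1, then CONS ∩ R-CONS⟨q⟩ is a proper subset of CONS ∩ R-CONS⟨p⟩.*

## 5. Conclusions

The three models of consistency react to randomization in three different ways. If consistency is guaranteed on all inputs, coins are useless. If the strategy may wait, coins are worth exactly as much as a finite union. If the strategy must answer but may err, coins yield a continuum of learning types.

In the last case, finite teams cannot replace coins. For irrational p < 4/7, our witness class is learnable with probability p. No team of total strategies learns it with success ratio at least p, since that ratio would exceed p.

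Two problems remain open.

- Determine all thresholds in (4/7, 3/5). We do not claim that the continuous part of the hierarchy ends at 4/7, or that the thresholds found in this interval are the only ones.
- Decide whether Theorems 2 and 3 remain true when the data may arrive in arbitrary order. Our simulations use the natural order.
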